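# 'Less Than One'-Shot Learning With Finite Precision: How Many Classes Can M Samples Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two samples with soft labels are enough for a distance-weighted k-Nearest Neighbors classifier to separate any number of classes, provided that the labels can be arbitrarily precise. We determine how much of this effect survives at finite precision. Fix $M$ prototypes in $\mathbb R^d$ and $2\le k\le M$, and let $s=\min(d,k-1)$ and $\alpha=ks/(s+2)$. If label entries lie in $\{0,\dots,L\}$, the largest number of separable classes is $\Theta(L^{\alpha})$. If each label is a histogram of $q$ annotator votes, it is $\Theta(q^{\alpha/(1+\alpha)})$. On the line and in the plane we also find the exact order of growth in $M$. In particular, two prototypes need $\Theta(N^{5/2})$ votes for $N$ classes, where the known construction uses $\Theta(N^3)$. The upper bounds come from an extension of Andrews' theorem on lattice polytopes: a $d$-dimensional semialgebraic family of linear objectives of bounded complexity exposes only $O(L^{md/(d+2)})$ vertices of a lattice polytope in $[0,L]^m$.

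## 1 Introduction

A hard label names one class, while a soft label can say something about every class. Sucholutsky and Schonlau (2021a) used this difference to introduce 'less than one'-shot (LO-shot) learning, in which $N$ classes are learned from $M<N$ samples. Their main theorem states that a soft-label k-Nearest Neighbors classifier, SLaPkNN, can separate any finite number of classes using two prototypes.

The labels that achieve this become more delicate as $N$ grows, and precise labels have a cost. Suppose, for example, that each sample is shown to $q$ people and their answers are tallied. The CIFAR-10H labels were made this way, with about fifty votes per image (Peterson et al. 2019). The labels in the two-prototype construction have least common denominator $(N-1)N(2N-1)/6$, so expressing them for 100 classes takes 328,350 votes per sample. It is natural to ask how far this can be reduced by better labels, better positions, or more neighbors.

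We answer this question up to constant factors for every fixed number of prototypes, number of neighbors, and dimension. Two prototypes need $\Theta(N^{5/2})$ votes. In the plane, $k\ge3$ prototypes that all take part in each decision need $\Theta(N^{1+2/k})$ votes. If their labels are stored in fixed point instead, they need $2\log_2N+O(1)$ bits per class for every such $k$. We also revisit the concentric circles dataset, where five soft-label prototypes turn out to need asymptotically more votes than a hard-label solution.

Section 2 covers earlier work. Section 3 gives the construction, the matching upper bound, and the case study. Section 4 discusses what remains open.

## 2 Related Work

Sucholutsky et al. (2021) turned the two-prototype construction into a prototype generation algorithm. Sucholutsky et al. (2023) compared the cost of hard and soft labels with the information they give about a latent representation. Neither work bounds the number of classes in terms of label precision, and we know of no earlier sharp bound of this kind. The observation that a class can be predicted only if its weight vector is a vertex of a convex hull is familiar from softmax layers (Demeter, Kimmel, and Downey 2020; Grivas, Bogoychev, and Lopez 2022).

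The closest mathematical result is the theorem of Andrews (1963), which extends work of Jarník (1926); see Dillon (2026) for a recent exposition. It implies that a lattice polytope in $[0,L]^k$ has $O(L^{k(k-1)/(k+1)})$ vertices, and this order is attained (see Bárány and Larman 1998). Once the connection is made, it supplies our upper bound for $k\le d+1$.

For $k\ge d+2$, the classifier sees only a thin, curved family of directions, and Andrews' bound is too large by a power of $L$. For five prototypes in the plane it gives $L^{10/3}$, while the truth is $L^{5/2}$. When the directions lie on a straight line, the right exponent follows from incidence bounds for translates of a convex curve, as used by Elekes, Nathanson, and Ruzsa (2000). To our knowledge, the general upper bound and the matching construction are new.

Our proofs borrow several ideas. Cutting a set until its lattice points become degenerate is the method of Schmidt (1985) and Bombieri and Pila (1989). We choose the cuts using the parametrization of monotone maps due to Minty (1962), and we control derivatives of semialgebraic maps as in Gromov (1987) and Kurdyka and Pawłucki (1997). The construction first excludes short lattice vectors and then applies Minkowski's second theorem, a scheme from metric Diophantine approximation (Beresnevich, Bernik, and Götze 2016).

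## 3 'Less Than One'-Shot Learning With Finite Precision

All proofs are in the appendix.

### 3.1 Definitions

**Definition 1.** Take $M$ prototypes with distinct positions $X_i\in\mathbb R^d$ and labels $(y_{i,1},\dots,y_{i,N})$. A point $x$ is **regular** if it is not a prototype and the set $I(x)$ of its $k$ nearest prototypes is unique. At such a point, **SLaPkNN** gives class $j$ the score
$$Y_j^*(x)=\sum_{i\in I(x)}\frac{y_{i,j}}{|x-X_i|}.$$
A class **wins** at $x$ if its score is strictly the largest. The prototypes **separate $N$ classes** if each of the $N$ classes wins somewhere.

Winning is an open condition, so every separated class owns a region with nonempty interior.

**Definition 2.** Let $L,q\ge1$ be integers. An **$L$-level label** has entries in $\{0,\dots,L\}$. A **$q$-vote label** is a probability vector whose entries are multiples of $1/q$.

Decisions do not change if we multiply all labels by one positive number, or add a constant to every entry of one label. Level labels therefore cover fixed-point formats, including signed ones. We place no restriction on the precision of the positions. Throughout, $2\le k\le M$ and
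$$s=\min(d,k-1),\qquad \alpha=\frac{ks}{s+2}.$$

**Definition 3.** Let $\Sigma\subset\mathbb R^m$. A finite set $V\subset\mathbb R^m$ is **$\Sigma$-exposed** if for every $v\in V$ there is a $u_v\in\Sigma$ with $\langle u_v,v\rangle>\langle u_v,w\rangle$ for all $w\in V\setminus\{v\}$.

**Definition 4.** A set is **semialgebraic of complexity at most $D$** if it is a Boolean combination of sign conditions on at most $D$ real polynomials of degree at most $D$. The coefficients are unrestricted.

### 3.2 Separating Many Classes With Coarse Labels

Consider two prototypes with labels
$$\tfrac1{29}(8,7,6,5,3,0)\qquad\text{and}\qquad\tfrac1{29}(0,3,5,6,7,8).$$
The winning class changes when $|x-X_2|/|x-X_1|$ passes $3,2,1,\frac12,\frac13$. These prototypes separate six classes with 29 votes each, while the equally spaced construction of Sucholutsky and Schonlau (2021a) uses 55. In general the saving is a power of $N$.

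**Theorem 1 (Construction).** *There is a constant $C=C(k)$ such that, for every $N\ge2$, SLaPkNN can separate $N$ classes using $k$ prototypes in $\mathbb R^d$ with either*

*(a) $L$-level labels, for any $L\ge CN^{1/\alpha}$, or*

*(b) $q$-vote labels, for any $q\ge CN^{1+1/\alpha}$.*

The classes in this construction are not slivers. It takes place in a bounded part of an $s$-dimensional subspace, where each class contains a ball of radius of order $N^{-1/s}$. The idea is to make the scores imitate the tangent planes of a paraboloid. Rounding each label entry separately is too crude, so we place the prototypes at random and round all $k$ entries of a class jointly.

### 3.3 No Configuration Does Better

The entries belonging to one class form an integer vector. SLaPkNN maximizes the inner product of this vector with the vector of inverse distances, which has only $d$ degrees of freedom. This leads to the following statement about lattice points.

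**Theorem 2 (Exposed Lattice Points).** *Let $d\ge1$, and let $\Sigma\subset\mathbb R^m$ be semialgebraic, of dimension at most $d$ and complexity at most $D$. Every $\Sigma$-exposed set $V\subset\mathbb Z^m$ satisfies*
$$|V|\le A\,\bigl|\operatorname{conv}(V-V)\cap\mathbb Z^m\bigr|^{d/(d+2)},$$
*where $A$ depends only on $m,d,D$. In particular, if $V\subset\{0,\dots,L\}^m$, then $|V|\le A(2L+1)^{md/(d+2)}$.*

Taking $\Sigma$ to be the unit sphere recovers Andrews' theorem. The constant does not depend on the coefficients defining $\Sigma$, so the theorem covers all prototype positions at once, however degenerate.

**Corollary 3.** *Suppose that $M$ prototypes separate $N$ classes, and let $R$ be the number of different sets $I(x)$. Then*
$$N\le CRL^\alpha\quad\text{for $L$-level labels},\qquad N^{1+\alpha}\le CR(Mq)^\alpha\quad\text{for $q$-vote labels},$$
*where $C=C(k,d)$. If there is one line on which every class wins somewhere, both bounds hold with $\alpha$ replaced by $k/3$.*

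Together with the construction, this gives the main result.

**Theorem 4 (Main Theorem).** *The largest number of classes that SLaPkNN can separate using $M$ prototypes in $\mathbb R^d$ is*
$$\Theta(L^\alpha)\ \text{ with $L$-level labels},\qquad \Theta\bigl(q^{\alpha/(1+\alpha)}\bigr)\ \text{ with $q$-vote labels},$$
*with constants depending only on $M,k,d$. For $d\le2$ these numbers are $\Theta(ML^\alpha)$ and $\Theta(Mq^{\alpha/(1+\alpha)})$, with constants depending only on $k$.*

| Setting ($M$ fixed) | Classes with $L$-level labels | Votes needed for $N$ classes |
|---|---|---|
| $k=2$, any $d$ | $\Theta(L^{2/3})$ | $\Theta(N^{5/2})$ |
| $d=1$ | $\Theta(L^{k/3})$ | $\Theta(N^{1+3/k})$ |
| $d=2$, $k\ge3$ | $\Theta(L^{k/2})$ | $\Theta(N^{1+2/k})$ |
| $k\ge d+1$ | $\Theta(L^{kd/(d+2)})$ | $\Theta(N^{1+(d+2)/(kd)})$ |

### 3.4 Other Results

Theorem 4 can be read as a sample complexity bound. In the plane, with $k\ge3$ fixed and $q$ votes per sample, separating at least $N$ classes takes $\Theta(1+N/q^{k/(k+2)})$ samples. A fixed pool of annotators therefore saves only a constant factor over one sample per class.

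It can also be read as a storage bound. When $M=k$, a class occupies $k$ entries of $\lceil\log_2(L+1)\rceil$ bits each. With the smallest possible $L$, this comes to
$$\left(1+\tfrac2s\right)\log_2N+O(1)\quad\text{bits per class}.$$
Beyond $k=d+1$, further prototypes spread these bits more thinly but do not change the leading term.

Finally, Theorem 2 does not use the form of the inverse distance weights. The upper bounds hold for any fixed semialgebraic weighting, such as inverse squared distance.

### 3.5 Case Study: Votes for Concentric Circles

Sucholutsky and Schonlau (2021a) consider $N$ concentric circles of radii $1,\dots,N$, each forming a class. They report that a constant number of soft-label prototypes suffices, and illustrate this with five. Later they showed that about $\pi N^{3/2}$ hard-label prototypes suffice for 1NN (Sucholutsky and Schonlau 2021b). A hard label is a single vote, so the two approaches can be compared in the same units.

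**Corollary 5.** *Fix $M$ and $k$. Suppose that class $t$ wins at every regular point of the $t$-th circle, for $t=1,\dots,N$. Then $L$-level labels require $L=\Omega(N^{3/k})$, and $q$-vote labels require $q=\Omega(N^{1+3/k})$.*

Any solution with five prototypes thus needs $\Omega(N^{8/5})$ votes, which exceeds the $O(N^{3/2})$ votes of the hard-label solution. A fixed number of prototypes cannot use $o(N^{3/2})$ votes unless $k\ge7$. We do not claim that Corollary 5 is tight.

## 4 Conclusion

At finite precision, the number of classes that SLaPkNN can learn from a fixed set of samples is a power of the precision, and we have found that power in every case. Three questions remain. Our constants are not explicit, and they would matter when $k$ is large. For $d\ge3$ the number of neighbor sets can be superlinear in $M$, and we have not determined the joint growth in $M$ and $q$. Finally, our construction chooses its own class regions, so the precision needed for a prescribed dataset may be higher.

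## Appendix A: Proof of Theorem 1

It suffices to work in a subspace $\mathbb R^s\subset\mathbb R^d$. Note that $k\ge s+1$. In this appendix, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line.

### A.1 Random positions

Fix nonzero points $\bar X_1,\dots,\bar X_k\in\mathbb R^s$ with distinct first coordinates, such that the vectors $(|\bar X_i|^2,\bar X_i)$ span $\mathbb R^{s+1}$. For example, slightly perturb a list of nonzero points that begins $\mathbf e_1,\dots,\mathbf e_s,-\mathbf e_1$. Let the $X_i$ be independent and uniform in the balls of radius $r_0$ around the $\bar X_i$.

For $g\in\mathbb R^k$ put
$$F_g(x)=\sum_i\frac{g_i}{|x-X_i|},\qquad J_xg=\bigl(F_g(x),\nabla F_g(x)\bigr).$$
Write $z_i=X_i-x$ and $p_i=z_i/|z_i|^3$. The $i$-th column of $J_x$ is
$$|z_i|^{-3}\bigl(|z_i|^2,z_i\bigr)=\bigl(|p_i|^{1/2},p_i\bigr).$$
The map $z\mapsto z/|z|^3$ is a diffeomorphism of $\mathbb R^s\setminus\{0\}$ with inverse $z(p)=p/|p|^{3/2}$, and $\nabla|p|^{1/2}=z(p)/2$.

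Fix $r_0$ so small that the following hold for all $|x|\le r_0$ and all possible positions.

1. We have $c\le1/|z_i|\le C$ and $\|J_x\|\le C$, and the Hessian of $F_g$ at $x$ has norm at most $C|g|$.
2. The map $J_x$ has a right inverse of norm at most $C$.
3. Each $p_i$ lies in a fixed closed ball $P_i\not\ni0$, and the ranges of the first coordinate of $z(p)$ on the different $P_i$ are disjoint.

For fixed $x$, the $p_i$ are independent and have densities at most $C$.

### A.2 Joint rounding

For $T\ge1$ let $\delta=T^{-k/(s+2)}$. Then $T^k\delta^{s+2}=1$, and $T\delta^2\le1$ because $2k\ge s+2$. Define the symmetric convex body
$$B_x=\{g\in\mathbb R^k:\ |g|\le T,\ |F_g(x)|\le T\delta^2,\ |\nabla F_g(x)|\le T\delta\}.$$

**Lemma 6.** *There is a constant $C_1$ such that for each $T\ge1$ and $|x|\le r_0$, with probability at least $1/2$, every translate of $C_1B_x$ contains an integer point.*

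*Proof.* Let $\tau>0$ be small, and put $a=\tau T\delta^2\le\tau$ and $b=\tau T\delta$. We bound the probability that a given nonzero $g\in\mathbb Z^k$ lies in $\tau B_x$, with constants independent of $\tau$.

Let $g_i$ and $g_j$ be the entries of largest and second largest absolute value. By property 1, $|F_g(x)|\ge c|g_i|-C|g_j|$. Since $|g_i|\ge1$ and $\tau$ is small, the probability is zero unless $|g_j|\ge c|g|$. Assume this, and condition on all positions other than $X_i$ and $X_j$.

Change variables from $(p_i,p_j)$ to $(p_i,w)$, where $w=g_ip_i+g_jp_j$. The new density is at most $C|g|^{-s}$. The condition $|\nabla F_g(x)|\le b$ confines $w$ to a ball of radius $b$, and always $|w|\le C|g|$.

For fixed $w$, the conditions $p_i\in P_i$ and $p_j\in P_j$ confine $p_i$ to a bounded convex set. On this set,
$$F_g(x)=g_i|p_i|^{1/2}+g_j\left|\frac{w-g_ip_i}{g_j}\right|^{1/2}+\text{const},$$
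and its gradient in $p_i$ is $g_i\,(z(p_i)-z(p_j))/2$. By property 3, the first coordinate of this gradient has constant sign and absolute value at least $c|g|$. So $|F_g(x)|\le a$ holds on a set of $p_i$ of measure at most $Ca/|g|$. Integrating over $w$ gives
$$\Pr(g\in\tau B_x)\le C\,\frac a{|g|}\min\left(1,\frac b{|g|}\right)^s.$$

We now sum over $g$. If $k\ge s+2$, the sum over $0<|g|\le\tau T$ is at most $Cab^s(\tau T)^{k-s-1}=C\tau^k$. If $k=s+1$, then $J_x$ is square, so property 2 forces $|g|\le Cb$. The sum is then at most $Cab^{k-1}=C\tau^k$. Fix $\tau$ so that $C\tau^k\le1/2$. With probability at least $1/2$, the successive minima $\lambda_1\le\dots\le\lambda_k$ of $B_x$ then satisfy $\lambda_1\ge\tau$.

Take an orthonormal basis whose first vector is parallel to the first row of $J_x$ and whose first $s+1$ vectors span its row space. In this basis, $B_x$ contains a box with one side $cT\delta^2$, with $s$ sides $cT\delta$, and with the remaining sides $cT$. Hence $\operatorname{vol}B_x\ge c$.

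Minkowski's second theorem states that $\lambda_1\cdots\lambda_k\operatorname{vol}B_x\le2^k$, so $\lambda_k\le C$. Thus $CB_x$ contains $k$ independent integer vectors. Expanding any point of $\mathbb R^k$ in these vectors and rounding the coefficients moves it by an element of $kCB_x$. ∎

### A.3 Level labels

Let $r_1\le r_0/2$ be a small constant, and let $T$ be large enough that $\delta\le r_0$. Call a point $x\in\delta\mathbb Z^s$ with $|x|\le r_1$ *good* if the conclusion of Lemma 6 holds at $x$. By taking expectations, we can fix positions for which at least half of these points are good. There are then at least $c\delta^{-s}=cT^\alpha$ good points.

For each good $x$, property 2 gives a $t_x\in\mathbb R^k$ with $J_xt_x=(|x|^2,2x)$ and $|t_x|\le Cr_1$. Put $\mu=C_2T$ and choose
$$v_x\in\mathbb Z^k\cap(\mu t_x+C_1B_x).$$
Let $G_x=F_{v_x}/\mu$ and $\varepsilon=1/32$. If $r_1$ is small enough and the constant $C_2$ is large enough, then
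$$\bigl|G_x(x)-|x|^2\bigr|\le\varepsilon\delta^2,\qquad|\nabla G_x(x)-2x|\le\varepsilon\delta,$$
and the Hessian of $G_x$ has norm at most $2\varepsilon$ on the ball $|y|\le r_0$. On that ball, Taylor's theorem gives
$$\bigl|G_x(y)-|y|^2+|y-x|^2\bigr|\le\varepsilon\bigl(\delta^2+\delta|y-x|+|y-x|^2\bigr).$$

Let $x'\ne x$ be good, put $t=|x-x'|\ge\delta$, and suppose that $|y-x|\le\delta/4$. Then $3t/4\le|y-x'|\le5t/4$. So $|y-x'|^2-|y-x|^2\ge t^2/2$, while the errors for $G_x$ and $G_{x'}$ are each at most $4\varepsilon t^2$. Therefore
$$F_{v_x}(y)-F_{v_{x'}}(y)\ge\frac\mu4|x-x'|^2\qquad\text{whenever }|y-x|\le\delta/4.\tag{1}$$

Take $T=C_3N^{1/\alpha}$, with $C_3\ge1$ so large that there are at least $2N$ good points. Choose any $N$ of them as classes, and let the entry of prototype $i$ for class $x$ be the $i$-th coordinate of $v_x$. By (1), class $x$ wins throughout the ball of radius $\delta/4$ around $x$. Since $|v_x|\le CT$, adding one integer to all entries puts them in $\{0,\dots,L_0\}$ with $L_0\le CN^{1/\alpha}$. This proves (a).

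### A.4 Vote labels

We must make every label sum to exactly $q$ without losing a class. To do so, we choose the $N$ good points in well-separated groups.

Let $h=C_4T^{-1/2}$, where $C_4$ is so large that $\mu h^2/4>\sum_i1/|y-X_i|$ for all $|y|\le r_0$. Put $\ell=\lfloor\log_2N\rfloor$. The groups will have sizes
$$1,\ 2,\ 4,\ \dots,\ 2^{\ell-1},\ N-2^\ell+1.$$
Every integer from $0$ to $N$ is a sum of some of these sizes.

Scan the good points in order of their first coordinate and fill the groups in turn. After completing each group but the last, discard the remaining points whose first coordinate is within $h$ of that of the last point taken. Each such step discards at most $C(h+\delta)\delta^{-s}\le CT^{-1/2}\delta^{-s}$ points, and there are $\ell\le\alpha\log_2T$ steps. If $C_3$ is large, fewer than half of the good points are discarded, so all groups are filled. Points in different groups are at least $h$ apart.

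Build the labels as in A.3, and let $q\ge NL_0$. The entries of label $i$ have some sum $\sigma_i\le q$. Write $q-\sigma_i=a_iN+b_i$ with integers $a_i\ge0$ and $0\le b_i<N$. Add $a_i$ to every entry of label $i$, and add a further $1$ on a union of groups of total size $b_i$. Each label now sums to $q$.

Score differences within a group are unchanged. Score differences between groups change by at most $\sum_i1/|y-X_i|$, which is less than the margin in (1). Dividing the labels by $q$ proves (b). ∎

## Appendix B: Proof of Theorem 2

Put $\theta=d/(d+2)$. For a finite set $U$ write $K(U)=\operatorname{conv}(U-U)$, and for $U\subset\mathbb Z^m$ write $n(U)=|K(U)\cap\mathbb Z^m|$. Both are monotone in $U$. Call $U$ *flat* if it lies in an affine hyperplane. Subsets and translates of $\Sigma$-exposed sets are $\Sigma$-exposed.

We will cut $V$ into flat pieces, to which induction on $m$ applies, and a remainder that can be absorbed. Three lemmas prepare for this.

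### B.1 Lattice points and volume

**Lemma 7.** *If $U\subset V\subset\mathbb Z^m$ are finite and $U$ is not flat, then*
$$\frac{n(U)}{n(V)}\le(2m+2)^m\,\frac{\operatorname{vol}K(U)}{\operatorname{vol}K(V)}.$$

*Proof.* The body $K(U)$ contains $m$ independent integer vectors. Their parallelepiped lies in $mK(U)$ and contains a fundamental domain of $\mathbb Z^m$. The translates of this domain by the integer points of $K(U)$ are disjoint and lie in $(m+1)K(U)$. So $n(U)\le(m+1)^m\operatorname{vol}K(U)$.

By averaging, some translate of $K(V)/2$ contains at least $2^{-m}\operatorname{vol}K(V)$ integer points. Subtracting one of them from all of them gives $n(V)\ge2^{-m}\operatorname{vol}K(V)$. ∎

### B.2 Covering the directions by patches

For $H\ge1$, an *$(e,H)$-patch* is a $C^2$ map $\phi$ from an open convex set $Q\subset[-1,1]^e$ to the unit sphere of $\mathbb R^m$ with two properties:

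- $|D\phi(x)\xi|\ge|\xi|$ for all $x\in Q$ and $\xi\in\mathbb R^e$.
- For all $|g|\le1$, the gradient and Hessian of $f_g=\langle g,\phi\rangle$ have norm at most $H$.

For $e=0$, a patch is a single point of the sphere.

We use the following standard facts about semialgebraic sets (van den Dries 1998, Chapters 2–4 and 7).

- Sets defined from them by first-order formulas are semialgebraic, and semialgebraic maps do not increase dimension.
- Any finite collection of them has a compatible cylindrical decomposition into $C^3$ cells.
- The frontier $\overline S\setminus S$ of a nonempty set $S$ has smaller dimension than $S$.

In these operations, the number and complexity of the resulting sets are bounded in terms of the ambient dimension and the complexity of the input. This follows by treating the coefficients of the defining polynomials as parameters.

**Lemma 8.** *Let $S$ be a semialgebraic subset of the unit sphere of $\mathbb R^m$, of dimension at most $e$ and complexity at most $D$. There is a semialgebraic subset $Z$ of the sphere, of dimension less than $e$ and of complexity bounded in terms of $m,D$, with the following property. For each $\rho\in(0,1)$, the points of $S$ at distance at least $\rho$ from $Z$ are covered by the images of at most $H$ many $(e,H)$-patches, where $H=H(m,D,\rho)$. For $e=0$, the set $Z$ is empty.*

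*Proof.* If $e=0$, then $S$ has boundedly many points. Let $e\ge1$. Decompose $S$ into $C^3$ cells, and put those of dimension less than $e$ into $Z$.

At a point of an $e$-dimensional cell, take a basis matrix of the tangent space and a set $I$ of $e$ coordinates whose minor is largest in absolute value. By Cramer's rule, the tangent space is the graph, over the coordinates in $I$, of a linear map with entries in $[-1,1]$. Split the cell into semialgebraic parts according to the first such $I$ in a fixed order.

On each part, projection to the coordinates in $I$ has discrete fibers. A cylindrical decomposition with those coordinates first therefore splits the part into graphs of $C^3$ maps $\psi$ over cells $\Omega\subset[-1,1]^e$. If $\Omega$ is open, its graph has the same tangent spaces as the original cell, so $|\partial_j\psi_l|\le1$ for all $j,l$.

Subdivide the open cells further, so that each $\partial_i^2\partial_j\psi_l$ is everywhere positive, everywhere negative, or identically zero on each new cell. Add to $Z$ the graphs over all non-open cells and the frontiers of the graphs over all open cells. Then $Z$ has the required dimension and complexity.

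Consider a remaining graph $\phi(x)=(x,\psi(x))$, $x\in\Omega$. We have $|\xi|\le|D\phi\,\xi|\le m|\xi|$. If $\phi(x)$ is at distance at least $\rho$ from $Z$, then $\Omega$ contains the open ball of radius $\rho/m$ around $x$. Otherwise, along the segment from $x$ to a nearest boundary point of $\Omega$, the map $\phi$ would converge to a frontier point at distance less than $\rho$ from $\phi(x)$.

Put $r=\rho/(2m)$, and cover all such points $x$ by boundedly many open balls of radius $r$ centered at such points. For $y$ in one of these balls, the function $t\mapsto\partial_j\psi_l(y+t\mathbf e_i)$ is defined on $[-r,r]$, is bounded by $1$ in absolute value, and is convex or concave. Its derivative at $0$ lies between its difference quotients over $[-r,0]$ and $[0,r]$. Hence $|\partial_i\partial_j\psi_l(y)|\le2/r$. The restrictions of $\phi$ to these balls are the required patches. ∎

### B.3 Points exposed by one patch

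**Lemma 9.** *Let $\phi:Q\to\mathbb R^m$ be an $(e,H)$-patch and let $\eta\ge0$. Let $U$ be a finite subset of the unit ball, of diameter at most $1$. Suppose that each $v\in U$ has a point $x_v\in Q$ with*
$$\langle\phi(x_v),v-w\rangle\ge-\eta^2\qquad\text{for all }w\in U.\tag{2}$$
*Define $\zeta_v=2Hx_v+\nabla f_v(x_v)\in[-3H,3H]^e$. If $r>0$, $r\ge\eta$, and $U'\subset U$ is such that $\{\zeta_v:v\in U'\}$ has diameter at most $r$, then*
$$\operatorname{vol}K(U')\le C(m,H)\,r^{e+2}.$$

*Proof.* Let $v,w\in U'$. Write $\Delta x=x_v-x_w$ and $\Delta p=\nabla f_v(x_v)-\nabla f_w(x_w)$. By (2) and Taylor's theorem,
$$f_w(x_w)\ge f_v(x_w)-\eta^2\ge f_v(x_v)-\langle\nabla f_v(x_v),\Delta x\rangle-\tfrac H2|\Delta x|^2-\eta^2.$$
Adding the same inequality with $v$ and $w$ exchanged gives $\langle\Delta p,\Delta x\rangle\ge-H|\Delta x|^2-2\eta^2$. Hence
$$r|\Delta x|\ge\langle\zeta_v-\zeta_w,\Delta x\rangle\ge H|\Delta x|^2-2r^2.$$
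Since $H\ge1$, this gives $|\Delta x|\le2r$. Then $|\Delta p|\le r+4Hr\le5Hr$.

Put $g=v-w$, so that $|g|\le1$. We have
$$|\nabla f_g(x_w)|\le H|\Delta x|+|\Delta p|\le7Hr.$$
Taylor's theorem now gives $|f_g(x_v)-f_g(x_w)|\le16Hr^2$. By (2), $f_g(x_w)\le r^2$ and $f_g(x_v)\ge-r^2$. Therefore
$$|\langle g,\phi(x_w)\rangle|\le17Hr^2.$$

Let $\pi$ be the orthogonal projection onto the $e$-dimensional image of $D\phi(x_w)$. Write $\pi g=D\phi(x_w)\xi$, so that $|\xi|\le|\pi g|$. Then
$$|\pi g|^2=\langle\nabla f_g(x_w),\xi\rangle\le7Hr\,|\pi g|,$$
so $|\pi g|\le7Hr$.

Fix $w$ and let $v$ vary. Every $g\in K(U')$ then satisfies
$$|g|\le1,\qquad|\langle g,\phi(x_w)\rangle|\le34Hr^2,\qquad|\pi g|\le14Hr.$$
The unit vector $\phi(x_w)$ is orthogonal to the image of $\pi$, because $\phi$ maps into the sphere. So $\operatorname{vol}K(U')\le2^m\cdot34Hr^2(14Hr)^e$. ∎

### B.4 The induction

We use induction on $m$, for all $D$ at once. For $m=1$, an exposed set has at most two points. Let $m\ge2$.

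**Flat sets.** After an integer translation, a flat $\Sigma$-exposed set $U\subset\mathbb Z^m$ lies in a rational linear hyperplane. The integer points of this hyperplane are $G\mathbb Z^{m-1}$ for some matrix $G$ of rank $m-1$. The preimage of $U$ is $G^{\mathsf T}\Sigma$-exposed and has the same value of $n$. The set $G^{\mathsf T}\Sigma$ has dimension at most $d$, and its complexity is bounded independently of $G$. So there is an $A'=A'(m,d,D)$ with
$$|U|\le A'n(U)^\theta\qquad\text{for all flat $\Sigma$-exposed }U.\tag{3}$$

We now prove $|V|\le An(V)^\theta$ by a second induction, on $|V|$, with $A\ge A'$ to be chosen at the end. We may assume that $V$ is not flat.

**Normalization.** Translate so that $0\in V$. By John's theorem, there are linear coordinates in which $K(V)$ lies in the unit ball and contains the ball of radius $m^{-1/2}$. We measure lengths and volumes in these coordinates and express $\Sigma$ in the dual coordinates, which does not change its complexity. The function $n$ still counts points of the original lattice. Lemma 7 gives
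$$n(U)\le C(m)\operatorname{vol}K(U)\;n(V)\qquad\text{for all non-flat }U\subset V.\tag{4}$$

Let $Z_d=\{u/|u|:u\in\Sigma\setminus\{0\}\}$. Since $|V|\ge2$, the exposing vectors are nonzero, and we rescale them so that $u_v\in Z_d$. Applying Lemma 8 repeatedly gives sets $Z_{d-1},\dots,Z_0$ and $Z_{-1}=\emptyset$, where $Z_{e-1}$ is the exceptional set for $Z_e$. Their complexities are bounded in terms of $m,d,D$. Let $H(\rho)$ be a bound in Lemma 8 that is valid for all sets of these complexities.

**Grouping the points.** We will choose constants in the order $H_0,\delta_0,H_1,\delta_1,\dots,H_d$, subject to
$$H_0=H(1/2),\qquad H_{e+1}=H(\delta_e^2/2),\qquad0<\delta_0\le1,\qquad0<\delta_e\le\delta_{e-1}/2\quad(1\le e<d).$$
Put $\delta_d=0$.

For $v\in V$, let $e$ be the least index for which some $u'\in Z_e$ has $|u_v-u'|\le\delta_e^2$. The index $d$ always qualifies. If $e\ge1$, minimality shows that $u'$ is at distance at least $\delta_{e-1}^2/2$ from $Z_{e-1}$. In every case, therefore, $u'=\phi(x_v)$ for one of the at most $H_e$ many $(e,H_e)$-patches given by Lemma 8. Assign $v$ to this patch.

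This partitions $V$ into groups, with at most $H_e$ groups of each *level* $e$. Since $V$ has diameter at most $1$, a group of level $e$ satisfies (2) with $\eta=\delta_e$.

**Groups of level $d$.** Let $U$ be such a group. Take a half-open cube $E_0$ of side $7H_d$ containing all the points $\zeta_v$. For a dyadic subcube $E$ of side $\ell(E)$, put $U_E=\{v\in U:\zeta_v\in E\}$. Here $\eta=0$, so Lemma 9 applies at every scale. Together with (4), it gives
$$1\le n(U_E)\le C\,\ell(E)^{d+2}\,n(V)\qquad\text{whenever $U_E$ is not flat},\tag{5}$$
where $C$ depends only on $m,d,H_d$. In particular, $U_E$ is flat for all sufficiently small $E$.

If $U$ itself is flat, (3) gives $|U|\le A'n(V)^\theta$. Otherwise, the maximal dyadic cubes $E$ with $U_E$ flat partition $E_0$, and each has a parent $\widehat E$ to which (5) applies. By (3) and the identity $(d+2)\theta=d$,
$$|U_E|\le A'n(U_{\widehat E})^\theta\le A'C^\theta\,\bigl(2\ell(E)\bigr)^d\,n(V)^\theta.$$
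Since $\sum_E\ell(E)^d=(7H_d)^d$, the groups of level $d$ contain at most $C'A'n(V)^\theta$ points in total, where $C'$ depends only on $m,d,H_d$.

**Groups of level $e<d$.** Cut $[-3H_e,3H_e]^e$ into cubes of diameter at most $\delta_e$, and split each group into pieces according to the cube containing $\zeta_v$. By Lemma 9 and (4), there is a constant $\Gamma_e\ge1$, depending only on $m,e,H_e$, with two properties. Each group has at most $\Gamma_e\delta_e^{-e}$ pieces, and every non-flat piece $U'$ satisfies $n(U')\le\Gamma_e\delta_e^{e+2}n(V)$.

Summing over the non-flat pieces of level $e$ gives
$$\sum n(U')^\theta\le H_e\Gamma_e^{1+\theta}\,\delta_e^{(e+2)\theta-e}\,n(V)^\theta.$$
The exponent $(e+2)\theta-e=2(d-e)/(d+2)$ is positive, and $H_e$ and $\Gamma_e$ are fixed before $\delta_e$. We choose $\delta_e$ so small that the right side is at most $n(V)^\theta/(2d)$. This completes the choice of constants, all of which depend only on $m,d,D$.

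Over all levels $e<d$, the non-flat pieces now satisfy $\sum n(U')^\theta\le n(V)^\theta/2$. In particular, each is a proper subset of $V$. Each is also exposed by the original set $\Sigma$, so the induction on $|V|$ applies with the same $D$. These pieces therefore contain at most $\frac A2n(V)^\theta$ points in total.

The number of flat pieces is bounded in terms of $m,d,D$, and by (3) each contains at most $A'n(V)^\theta$ points.

**Summing up.** For some $C''=C''(m,d,D)\ge1$ that does not depend on $A$, we have shown
$$|V|\le\left(\frac A2+C''A'\right)n(V)^\theta.$$
Taking $A=2C''A'$ closes both inductions. The last sentence of the theorem follows from $K(V)\subset[-L,L]^m$. ∎

## Appendix C: Remaining Proofs

**Proof of Corollary 3.** First take $L$-level labels. For each class, choose a point $x$ where it wins, and assign the class to the set $I(x)$. Fix a set $I$. The vectors $(y_{i,j})_{i\in I}\in\{0,\dots,L\}^k$ of the classes $j$ assigned to $I$ are distinct, and they are exposed by
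$$\Sigma_I=\{u\in\mathbb R^I:\ \text{there is an $x\in\mathbb R^d$ with }u_i>0\text{ and }u_i^2|x-X_i|^2=1\text{ for all }i\in I\}.$$
This is the image of a subset of $\mathbb R^d$ under a semialgebraic map. It has dimension at most $d$, and its complexity is bounded in terms of $k,d$. The same vectors are also exposed by the unit sphere, which has dimension $k-1$. Using the smaller dimension, Theorem 2 bounds their number by $C(2L+1)^{ks/(s+2)}$. Summing over $I$ gives $N\le CRL^\alpha$.

Now take $q$-vote labels and multiply them by $q$. We may assume $N\ge2$. Every class then has at least one vote, so $N\le Mq$. At least half of the classes receive at most $2Mq/N$ votes in total. Deleting the others leaves these classes separated by level labels with $L=\lfloor2Mq/N\rfloor\ge2$. Hence $N/2\le CR(2Mq/N)^\alpha$, which is the second bound.

If all the winning points can be chosen on one line, restrict $x$ to that line in the definition of $\Sigma_I$. Its dimension is then at most $1$, and the same argument gives the exponent $k/3$. ∎

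**Proof of Theorem 4.** The upper bounds follow from Corollary 3 and bounds on $R$. In general, $R\le\binom Mk$. On the line, $I(x)$ consists of consecutive prototypes, so $R\le M$. In the plane, the order-$k$ Voronoi diagram of $M$ points in general position has $O(kM)$ regions (Lee 1982). Every set $I(x)$ survives a small perturbation of the prototypes, so $R=O(kM)$ for all planar configurations.

We prove the lower bounds with the factor $M$ in every dimension. Giving the prototypes $M$ different hard labels separates $M$ classes, since each class wins near its own prototype. This handles bounded $L$ and $q$.

For larger values, Theorem 1 gives $k$ prototypes separating $N_0\ge2$ classes, with $N_0\ge cL^\alpha$ or $N_0\ge cq^{\alpha/(1+\alpha)}$ respectively. Place $\lfloor M/k\rfloor$ translates of this configuration far apart, with disjoint sets of classes and zero entries for the classes of other copies. Put any remaining prototypes far away, each with a hard label for an existing class.

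At the chosen winning points of one copy, the $k$ nearest prototypes belong to that copy. The winner has a positive score, and the classes of other copies score zero. So all $\lfloor M/k\rfloor N_0$ classes are separated. ∎

**Proof of Corollary 5.** A non-regular point is a prototype or lies on the bisector of two prototypes. Each circle therefore contains only finitely many such points, and some ray from the center meets all $N$ circles at regular points. Every class wins on this ray. The last part of Corollary 3, with $R\le\binom Mk$, gives $N=O(L^{k/3})$ and $N^{1+k/3}=O(q^{k/3})$. ∎
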